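\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[left=3cm,right=3cm,top=3cm,bottom=3cm]{geometry}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\numberwithin{theorem}{section}
\numberwithin{equation}{section}
\newcommand{\wto}{\rightharpoonup}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}

\title[Quasi-variational inequalities with unbounded bifunctions]{Evolution multivalued quasi-variational inequalities with unbounded bifunctions: the exact integrability threshold for the heat operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how far the boundedness hypothesis on the bifunction can be relaxed for evolution multivalued quasi-variational inequalities governed by the scalar heat operator on a bounded domain of $\mathbb R^N$. The bifunction is $\Psi(w,v)=\int a[w]\,|\nabla v|^\beta$ with $1\le\beta\le2$. The coefficient $a[w]\ge0$ depends continuously on $w$, from $L^2$ to $L^\infty$, and possibly nonlocally in space and time. The answer has two parts. For $N=1$, under the usual smallness condition on the multivalued feedback, the solution set is nonempty and compact with no bound on $a$. The proof rests on a compactness lemma of Aubin--Lions type in which the bound on the time derivative is replaced by an $L^1$ bound on the product of flux and gradient. For $N\ge2$, an $L^1$ bound on $a[w]$ suffices, and no weaker integral bound does: for every nonzero load there is a problem without solutions whose coefficients are smooth and uniformly small in any prescribed sublinear integral. The same dichotomy appears for gradient constraints whose threshold is continuous and positive for $t>0$. Weak solutions exist if $N=1$, whereas for $N\ge2$ a bounded threshold depending only on the past can exclude weak solutions on every interval $(0,\tau)$.
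\end{abstract}

\maketitle

\section{Introduction}

Evolution variational inequalities go back to Lions--Stampacchia~\cite{LS} and Br\'ezis~\cite{Brezis}. In many models the constraint or the dissipation potential depends on the unknown state, and the inequality becomes quasi-variational. Existence is then usually proved by freezing the state, solving a monotone problem and applying a fixed point theorem. The last step needs compactness in time, and the hypotheses of the theory are largely designed to supply it.

We mention some representative results. Miranda--Rodrigues--Santos~\cite{MRS} constructed weak solutions under constraints on the derivatives, for compact threshold operators bounded above and away from zero (see also the survey~\cite{RS}, and~\cite{RS26} for thick flows). Gokieli--Kenmochi--Niezg\'odka~\cite{GKN1,GKN2} obtained compactness from a total variation estimate, valid when all constraint sets contain a fixed ball of a densely embedded space. Moussa~\cite{Moussa} and Andreianov--Canc\`es--Moussa~\cite{ACM} extended the Aubin--Lions lemma to degenerate problems, keeping a weak bound on the time derivative.

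Recently, Zeng--R\u adulescu~\cite{ZR} studied the abstract problem of finding $u\in\mathscr M(u)\cap D(\mathscr L)$ and $\xi\in\mathscr G(\gamma u)$ with
\[
\langle \mathscr Lu+\mathscr F(u)-f,v-u\rangle+\langle\xi,\gamma(v-u)\rangle\ge\Psi(u,u)-\Psi(u,v)\quad\text{for all }v\in\mathscr M(u)\cap D(\mathscr L).
\]
Here $\mathscr L$ is linear and maximal monotone, $\mathscr F$ is monotone and coercive, and $\mathscr G$ is a multivalued feedback. Their Theorem~2.2 states that the solution set is nonempty and weakly compact, and compact if $\mathscr F$ is of type $(S_+)$. Its proof depends on an estimate of $\mathscr Lu$, for which they assume that all sets $\mathscr M(w)$ contain a fixed ball and that
\begin{equation}\label{ZRhyp}
\Psi(w,v_1)-\Psi(w,v_2)\le b_\Psi(w,v_1,v_2)\|v_1-v_2\|^{\alpha},\qquad b_\Psi\text{ bounded on bounded sets}.
\end{equation}
If $\Psi(w,\cdot)$ is minimal at $0$, enlarging $\Psi$ only adds dissipation. One may therefore suspect that the boundedness of $b_\Psi$ is superfluous. The purpose of this paper is to decide how much of it is needed in the basic parabolic case.

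Let $\Omega\subset\mathbb R^N$ be a bounded domain and $Q=\Omega\times(0,T)$. We put
\[
X=L^2(0,T;H^1_0(\Omega)),\qquad Y=L^2(Q),\qquad \mathcal W=\{u\in X\mid u'\in X^*,\ u(0)=0\},
\]
with $\|u\|_X=\|\nabla u\|_{L^2(Q)}$. We denote by $\gamma\colon X\to Y$ the embedding and by $\langle\cdot,\cdot\rangle$ the duality between $X^*$ and $X$.

\begin{problem}\label{P}
Given $f\in X^*$, find $u\in\mathcal W$ and $\xi\in\mathscr G(u)$ such that
\begin{equation}\label{QVI}
\langle u'-\Delta u+\xi-f,v-u\rangle\ge\Psi(u,u)-\Psi(u,v)\quad\text{for all }v\in\mathcal W,
\end{equation}
where $\Psi(w,v)=\int_Qa[w]\,\big(|\nabla v|-g[w]\big)_+^\beta\,dx\,dt$.
\end{problem}

Here $1\le\beta\le2$, and $a,g\colon Y\to L^\infty(Q)$ are continuous with nonnegative values. The main case is $g=0$. Then $\beta=2$ gives a heat equation with the state-dependent conductivity $1+2a[u]$, and $\beta=1$ gives a scalar Bingham model with the state-dependent yield limit $a[u]$. We call $u\in X$ a \emph{weak solution} if \eqref{QVI} holds with $u'$ replaced by $v'$. Every solution is a weak solution, because $\langle v'-u',v-u\rangle\ge0$.

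With the hypotheses of~\cite{ZR} on $\mathscr G$, including the smallness condition, our results are as follows.
\begin{itemize}
\item If $N=1$, the solution set is nonempty and compact for every such $a$. If $N\ge2$, the same holds when $a$ maps bounded subsets of $X$ to bounded subsets of $L^1(Q)$ (Theorem~\ref{T1}). For $g=0$, condition \eqref{ZRhyp} requires a bound in $L^{2/(2-\beta)}(Q)$ instead.
\item If $N\ge2$, the space $L^1(Q)$ cannot be improved. For nondecreasing $\Phi$ with $\Phi(0)=0$, a uniform bound on $\int_Q\Phi(a[w])$ guarantees solvability if and only if $\liminf_{\lambda\to\infty}\Phi(\lambda)/\lambda>0$ (Theorem~\ref{T2} and Corollary~\ref{C}). The counterexample has no constraint and no feedback term. Its coefficient is constructed for the given load, which may be any $f\ne0$, and is nonlocal in space and time.
\item For constraints $|\nabla u|\le g[u]$, with $g\colon Y\to C(\overline Q)$ continuous and $g[w]>0$ for $t>0$, weak solutions exist if $N=1$. If $N\ge2$, they may fail to exist even locally in time, although $g$ is bounded and depends only on the past (Theorem~\ref{T3}).
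\end{itemize}

The sufficiency of the $L^1$ bound is a routine application of Simon's theorem. The new points are its necessity for $N\ge2$ and the absence of any condition for $N=1$. In dimension one, the tangent lines to the graph of a primitive of $u(\cdot,t)$ form a curve. The area swept by this curve is controlled by the dissipated energy, and the curve determines $u$. In higher dimensions spheres are connected, so thin concentric shells with a large coefficient force $u$ to be almost radial. Moving their common centre carries the solution along at arbitrarily high speed, with bounded dissipation.

Several ideas have precedents. The functionals of Lemma~\ref{Linj} are of the kind used by Zelenyak~\cite{Zel} as Lyapunov functionals for one-dimensional parabolic equations. Controlling a motion through a space-time Jacobian is familiar from Sandier--Serfaty~\cite{SS}. Thin, highly conducting sets are a standard device in the homogenization of stationary problems, where Camar-Eddine--Seppecher~\cite{CS} and Briane--Casado-D\'iaz~\cite{BC} exhibit a different dichotomy, between dimensions two and three. Kolmes--Fisch~\cite{KF} observed that many small diffusive exchanges can imitate a rearrangement. Finally, we pass from noncompactness to nonexistence by a shift along a closed ray, as in Klee~\cite{Klee}.

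We close this section with the known results that will be used.

\begin{proposition}[{\cite[Corollary 4]{Simon}}]\label{Simon}
Let $V\subset B\subset Z$ be Banach spaces, the first embedding being compact and the second continuous. A bounded subset of $L^2(0,T;V)$ whose time derivatives are bounded in $L^1(0,T;Z)$ is relatively compact in $L^2(0,T;B)$.
\end{proposition}

\begin{proposition}[\cite{Rock}]\label{Rock}
On a reflexive Banach space, the sum of two maximal monotone operators, one of which is everywhere defined, is maximal monotone. If the sum is strongly monotone, it takes every value at exactly one point.
\end{proposition}

\begin{theorem}[\cite{Glick}]\label{FG}
Let $\mathscr D$ be a nonempty compact convex subset of a Hausdorff locally convex space. A map $\mathscr D\to2^{\mathscr D}$ with nonempty convex values and closed graph has a fixed point.
\end{theorem}

We also use periodic averaging: if $I$ is a bounded interval and $H\in L^1(I;C(\mathbb R/2\pi\mathbb Z))$, then
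\begin{equation}\label{avg}
\lim_{s\to\infty}\int_IH(t,st)\,dt=\frac1{2\pi}\int_I\int_0^{2\pi}H(t,\omega)\,d\omega\,dt .
\end{equation}
This is clear for step functions of $t$ and follows in general by density.

Section~\ref{S2} contains the existence and compactness theorem. Section~\ref{S3} shows that it is optimal. Gradient constraints are treated in Section~\ref{S4}, and Section~\ref{S5} concludes the paper.

\section{Existence and compactness results}\label{S2}

We impose the following conditions on the data of Problem~\ref{P}.
\begin{enumerate}
\item[H($\Psi$):] $1\le\beta\le2$, and $a,g\colon Y\to L^\infty(Q)$ are continuous with nonnegative values.
\item[H($\mathscr G$):] $\mathscr G\colon Y\to2^Y$ has nonempty closed convex values and a sequentially strongly-weakly closed graph. There are $c_{\mathscr G},d_{\mathscr G}\ge0$ with $c_{\mathscr G}\|\gamma\|^2<1$ such that $\|\xi\|_Y\le c_{\mathscr G}\|w\|_Y+d_{\mathscr G}$ for all $w\in Y$ and $\xi\in\mathscr G(w)$.
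\end{enumerate}

\begin{remark}\label{R}\rm
Under H($\Psi$), each $\Psi(w,\cdot)$ is convex, continuous and nonnegative on $X$, and vanishes at $0$. Moreover,
\begin{equation}\label{unif}
w_n\to w\text{ in }Y\quad\Longrightarrow\quad\Psi(w_n,\cdot)\to\Psi(w,\cdot)\text{ uniformly on bounded subsets of }X .
\end{equation}
Since $\mathcal W$ embeds compactly in $Y$, this gives the semicontinuity of $\Psi$ required in~\cite{ZR}. The inequality in \eqref{ZRhyp} holds with $\alpha=1$ and $b_\Psi=2\|a[w]\|_\infty(|Q|^{1/2}+\|v_1\|_X)$, and one may take $b_\Psi=0$ when $v_1=0$. Thus all hypotheses of~\cite[Theorem 2.2]{ZR} hold, with $p=2$ and $\mathscr M\equiv X$, except that $b_\Psi$ need only be locally bounded.

If $g=0$, the full condition \eqref{ZRhyp} forces $a$ to map bounded subsets of $X$ to bounded subsets of $L^{2/(2-\beta)}(Q)$. To see this, take $v_2=0$ and $v_1=\epsilon\varphi\sin(x_1/\epsilon)$ with $\varphi\in C_c^\infty(Q)$ and $\|\varphi\|_Y=1$. Letting $\epsilon\to0$ gives a bound on $\int_Qa[w]|\varphi|^\beta$ that is independent of $\varphi$.
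\end{remark}

The main result of this section reads as follows.

\begin{theorem}\label{T1}
Assume {\rm H($\Psi$)} and {\rm H($\mathscr G$)}, and let $f\in X^*$. Suppose that $N=1$, or that
\begin{equation}\label{L1}
\sup\big\{\|a[w]\|_{L^1(Q)}\ \big|\ \|w\|_X\le R\big\}<\infty\quad\text{for every }R>0 .
\end{equation}
Then the solution set of Problem~\ref{P} is nonempty, compact in $X$ and weakly compact in $\mathcal W$.
\end{theorem}

We first consider the problem with frozen data.

\begin{problem}\label{Pw}
Given $(w,\xi)\in Y\times Y$, find $u\in\mathcal W$ such that
\[
\langle u'-\Delta u+\xi-f,v-u\rangle\ge\Psi(w,u)-\Psi(w,v)\quad\text{for all }v\in\mathcal W.
\]
\end{problem}

\begin{lemma}\label{Lfrozen}
Under {\rm H($\Psi$)}, Problem~\ref{Pw} has a unique solution $u=\mathscr S(w,\xi)$. There is $k\in L^2(Q)^N$ with
\begin{equation}\label{flux}
u'-\Delta u-\dv k=f-\xi,\qquad k\cdot\nabla u=|k||\nabla u|,\qquad |k|\le2a[w](1+|\nabla u|),
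\end{equation}
and
\begin{equation}\label{energy}
\|u\|_X\le\|f-\xi\|_{X^*},\qquad\int_Q|k||\nabla u|\le\|f-\xi\|_{X^*}^2 .
\end{equation}
\end{lemma}

\begin{proof}
Since $\mathcal W$ is dense in $X$, the problem is equivalent to $f-\xi\in u'-\Delta u+\partial\Psi(w,\cdot)(u)$. The time derivative with domain $\mathcal W$ is maximal monotone, so Proposition~\ref{Rock} gives existence and uniqueness.

By the subdifferential calculus for continuous convex integral functionals~\cite{ET}, every element of $\partial\Psi(w,\cdot)(u)$ has the form $-\dv k$, where $k\in L^2(Q)^N$ is almost everywhere a subgradient of $z\mapsto a[w](|z|-g[w])_+^\beta$ at $\nabla u$. This function is radial and nondecreasing in $|z|$, which gives \eqref{flux}. Testing \eqref{flux} with $u$ gives \eqref{energy}.
\end{proof}

The next two lemmas concern $N=1$, where we may assume that $\Omega=(0,1)$. Let $\mathbb T=\mathbb R/\mathbb Z$ and $\mathcal C=(\mathbb R\setminus\{0\})\times\mathbb T$. For $(v,c)\in H^1_0(0,1)\times\mathbb T$ define the curve
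\[
\Gamma_{v,c}(x)=\Big(v(x),\ c+\int_0^xv(y)\,dy-xv(x)\Big)\in\mathbb R\times\mathbb T .
\]
Its coordinates are the slope and the intercept of the tangent line to $c+\int_0^xv$. For $\varphi\in C_c^\infty(\mathcal C)$, extended by zero to $\mathbb R\times\mathbb T$, put
\[
A_\varphi(v,c)=\int_0^1\varphi(\Gamma_{v,c})\,v_x\,dx,\qquad B_\varphi(v,c)=\int_0^1\varphi(\Gamma_{v,c})\,x\,v_x\,dx .
\]
Fix a sequence $\{\varphi_i\}\subset C_c^\infty(\mathcal C)$ that is dense in $C_0(\mathcal C)$, and let $J=(A_{\varphi_i},B_{\varphi_i})_{i\in\mathbb N}$.

\begin{lemma}\label{Linj}
If $J(v,c)=J(\tilde v,\tilde c)$, then $v=\tilde v$.
\end{lemma}

\begin{proof}
Write $\Gamma=\Gamma_{v,c}$. Let $E$ be the set of points of $(0,1)$ at which $v$ is differentiable, $v\ne0$ and $v_x\ne0$. Then $v_x=0$ almost everywhere outside $E$. At each $x\in E$ the curve is differentiable, with derivative $v_x(x)(1,-x)$.

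Suppose that $x,y\in E$, $x\ne y$ and $\Gamma(x)=\Gamma(y)$. The two derivatives are linearly independent, so $(x,y)$ is an isolated zero of $(x_1,y_1)\mapsto\Gamma(x_1)-\Gamma(y_1)$. There are therefore at most countably many such pairs. Hence $\Gamma$ is injective on a $\sigma$-compact set $E_0\subset E$ with $|E\setminus E_0|=0$, and its inverse $\iota\colon\Gamma(E_0)\to E_0$ is Borel. We extend $\iota$ by zero to $\mathcal C$.

Consider the finite signed measures
\[
\mu=\Gamma_\#(1_{E_0}v_x\,dx),\qquad \nu=\Gamma_\#(1_{E_0}\,x\,v_x\,dx)
\]
on $\mathcal C$. They satisfy $\nu=\iota\mu$ and $\iota_\#\mu=v_x\,dx$. Since $A_\varphi=\int\varphi\,d\mu$ and $B_\varphi=\int\varphi\,d\nu$, the value $J(v,c)$ determines $\mu$ and $\nu$. It thus determines $\iota$ up to a $|\mu|$-null set, hence $v_x\,dx$, and hence $v$.
\end{proof}

\begin{lemma}\label{L1D}
Let $N=1$. Suppose that $u_n\in X$ and $j_n\in L^2(Q)$ satisfy $\partial_tu_n=\partial_xj_n$ in $\mathcal D'(Q)$ and
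\[
\|\partial_xu_n\|_{L^2(Q)}+\|j_n\,\partial_xu_n\|_{L^1(Q)}\le C\quad\text{for all }n .
\]
Then $\{u_n\}$ is relatively compact in $L^2(Q)$.
\end{lemma}

\begin{proof}
{\bf Step 1.} {\it Two identities.} We omit the index $n$. There is $U\in H^1(Q)$ with $U_x=u$ and $U_t=j$. Put $c(t)=U(0,t)$ modulo $1$ and $q=U-xu$, so that $\Gamma_{u(t),c(t)}=(u,q)(\cdot,t)$. We claim that, in $\mathcal D'(0,T)$,
\begin{equation}\label{ident}
\frac d{dt}A_\varphi(u,c)=\int_0^1\partial_2\varphi(u,q)\,j\,u_x\,dx,\qquad
\frac d{dt}B_\varphi(u,c)=\int_0^1\partial_1\varphi(u,q)\,j\,u_x\,dx .
\end{equation}
Let $U$ be smooth first. Then $q_x=-xu_x$ and $q_t=j-xu_t$, whence
\[
u_xq_t-u_tq_x=j\,u_x .
\]
The function $\varphi(u,q)$ vanishes at $x=0$ and $x=1$, because $u$ does. Integration by parts gives
\begin{align*}
\frac d{dt}\int_0^1\varphi(u,q)u_x\,dx&=\int_0^1\big(\varphi(u,q)_t\,u_x-\varphi(u,q)_x\,u_t\big)dx=\int_0^1\partial_2\varphi\,(u_xq_t-u_tq_x)\,dx,\\
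-\frac d{dt}\int_0^1\varphi(u,q)q_x\,dx&=\int_0^1\big(\varphi(u,q)_x\,q_t-\varphi(u,q)_t\,q_x\big)dx=\int_0^1\partial_1\varphi\,(u_xq_t-u_tq_x)\,dx,
\end{align*}
which is \eqref{ident}.

In general, extend $U$ to an even, $2$-periodic function of $x$. Since $u\in X$, the extension has $U_{xx},U_t\in L^2_{\rm loc}$. Mollify it in $(x,t)$ with a kernel that is even in $x$. The mollified $U_x$ still vanishes at $x=0$ and $x=1$. The mollifications of $U,U_x,U_{xx},U_t$ converge in $L^2((0,1)\times I)$ for every $I\Subset(0,T)$. As $\varphi$ and $\nabla\varphi$ are bounded and continuous, \eqref{ident} passes to the limit.

\smallskip
{\bf Step 2.} {\it Compactness.} By \eqref{ident}, every component of $J_n(t):=J(u_n(t),c_n(t))$ is bounded in $W^{1,1}(0,T)$. Along a diagonal subsequence, $J_n(t)$ converges for almost every $t$ in a metric $\varrho$ inducing the product topology.

For $M>0$, the set $K_M=\{v\in H^1_0(0,1)\mid\|v_x\|_{L^2}\le M\}$ is compact in $L^2(0,1)$. On this set, $L^2$ convergence implies uniform convergence and weak convergence of the derivatives. Hence $J$ is continuous on $K_M\times\mathbb T$. By compactness and Lemma~\ref{Linj}, for every $\epsilon>0$ there is $\delta>0$ such that, on $K_M\times\mathbb T$,
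\[
\varrho\big(J(v,c),J(\tilde v,\tilde c)\big)<\delta\quad\Longrightarrow\quad\|v-\tilde v\|_{L^2}<\epsilon .
\]
Chebyshev's inequality now gives
\[
\big|\{t\mid\|u_n(t)-u_m(t)\|_{L^2}\ge\epsilon\}\big|\le\frac{2C^2}{M^2}+\big|\{t\mid\varrho(J_n(t),J_m(t))\ge\delta\}\big| .
\]
Letting $n,m\to\infty$ and then $M\to\infty$, we see that the subsequence is Cauchy in measure with values in $L^2(0,1)$. Finally, $\frac d{dt}\|u_n\|^2_{L^2}=-2\int_0^1j_n\partial_xu_n\,dx$. So $\|u_n(\cdot)\|_{L^2}^2$ is bounded in $W^{1,1}(0,T)$, and therefore in $L^\infty(0,T)$. The subsequence is thus Cauchy in $L^2(Q)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
Put
\begin{equation}\label{radii}
R=\frac{\|f\|_{X^*}+\|\gamma\|d_{\mathscr G}}{1-c_{\mathscr G}\|\gamma\|^2},\qquad R_1=c_{\mathscr G}\|\gamma\|R+d_{\mathscr G},
\end{equation}
so that $\|f\|_{X^*}+\|\gamma\|R_1=R$. Let $B$ be the closed ball of radius $R$ in $X$, and $B_1$ the closed ball of radius $R_1$ in $Y$. By H($\mathscr G$) and \eqref{energy}, we have $\mathscr G(B)\subset B_1$ and $\mathscr S(B\times B_1)\subset B$, and every solution of Problem~\ref{P} lies in $B$.

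\smallskip
{\bf Step 1.} {\it The set $\mathscr S(B\times B_1)$ is relatively compact in $Y$.} Let $u=\mathscr S(w,\xi)$ belong to it, and write $f-\xi=\dv F$ with $\|F\|_{L^2(Q)}\le R$. Then $u'=\dv j$ with $j=\nabla u+k+F$, and \eqref{energy} gives
\begin{equation}\label{prod}
\|u\|_X\le R,\qquad\|j\cdot\nabla u\|_{L^1(Q)}\le3R^2 .
\end{equation}
If $N=1$, we apply Lemma~\ref{L1D}. If \eqref{L1} holds, we distinguish $|\nabla u|\le1$ from $|\nabla u|>1$ and obtain $|k|\le4a[w]+|k||\nabla u|$. Hence $j$ is bounded in $L^1(Q)^N$, and $u'$ is bounded in $L^1(0,T;H^{-m}(\Omega))$ for $m>1+N/2$. Proposition~\ref{Simon} applies.

\smallskip
{\bf Step 2.} {\it If $(w_n,\xi_n)\in B\times B_1$, $w_n\to w$ in $Y$ and $\xi_n\wto\xi$ in $Y$, then $u_n=\mathscr S(w_n,\xi_n)$ converges to $u=\mathscr S(w,\xi)$ in $X$.} Testing the two inequalities with each other's solution, we find
\[
\|u_n-u\|_X^2\le\int_Q(\xi-\xi_n)(u_n-u)+\big[\Psi(w_n,u)-\Psi(w,u)\big]+\big[\Psi(w,u_n)-\Psi(w_n,u_n)\big].
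\]
The integral tends to $0$ by Step~1, and the brackets do so by \eqref{unif}.

\smallskip
{\bf Step 3.} {\it Existence.} Let $K$ be the closed convex hull of $\mathscr S(B\times B_1)$ in $Y$. It is compact by Step~1, and it lies in $B$ because $B$ is convex and closed in $Y$. With the weak topology on $B_1$, the set $\mathscr D=K\times B_1$ is compact, convex and metrizable. The map $(w,\xi)\mapsto\{\mathscr S(w,\xi)\}\times\mathscr G(w)$ sends $\mathscr D$ to nonempty convex subsets of $\mathscr D$. Its graph is closed by Step~2 and H($\mathscr G$). Theorem~\ref{FG} gives a fixed point, which solves Problem~\ref{P}.

\smallskip
{\bf Step 4.} {\it Compactness.} Any sequence of solutions $(u_n,\xi_n)$ lies in $\mathscr D$. Along a subsequence, $u_n\to u$ and $\xi_n\wto\xi$ in $Y$. By Step~2 and H($\mathscr G$), the limit is a solution and $u_n\to u$ in $X$. Since $a[u_n]$ converges in $L^\infty(Q)$, \eqref{flux} bounds $u_n'$ in $X^*$. Thus $u_n\wto u$ in $\mathcal W$.
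\end{proof}

\section{Nonexistence and noncompactness results}\label{S3}

In this section $N\ge2$. We show that \eqref{L1} cannot be replaced by a weaker integral bound.

\begin{theorem}\label{T2}
Let $N\ge2$, $1\le\beta\le2$, $g=0$, $\mathscr G=\{0\}$, $f\in X^*\setminus\{0\}$ and $\varepsilon>0$. Let $\Phi\colon[0,\infty)\to[0,\infty)$ be nondecreasing, with $\Phi(0)=0$ and $\liminf_{\lambda\to\infty}\Phi(\lambda)/\lambda=0$. Then there is a locally Lipschitz map $a\colon Y\to L^\infty(Q)$ such that
\begin{equation}\label{small}
0\le a[w]\in C^\infty(\overline Q),\qquad\int_Q\Phi(a[w])+\big|\{a[w]\ne0\}\big|\le\varepsilon\qquad\text{for all }w\in Y,
\end{equation}
and Problem~\ref{P} has no solution, not even a weak one. There is another locally Lipschitz map satisfying \eqref{small} for which the solution set is nonempty and not relatively compact in $Y$.
\end{theorem}

We carry out the construction on a general time interval, since it will be used again in Section~\ref{S4}. Fix $\kappa>0$ and an open interval $I\subset(0,T)$ on which $f$ does not vanish identically, and put $Q_I=\Omega\times I$. Functions are extended by zero outside their domains.

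\begin{lemma}\label{Lbump}
There are a ball $B(x_0,3r)\subset\Omega$ and $\eta\in C_c^\infty(I)$ with $2|\eta|\le\kappa$ such that, with $z(\omega)=x_0+r\sin\omega\,e_1$, the function
\[
\bar v(x,t)=\frac{\eta(t)}{2\pi}\int_0^{2\pi}\big(r-|x-z(\omega)|\big)_+\,d\omega
\]
satisfies $\langle f,\bar v\rangle>|\Omega|\,\|\eta\|^2_{L^2(I)}$.
\end{lemma}

\begin{proof}
We have $\bar v=r\,\eta(t)P((x-x_0)/r)$ for a fixed Lipschitz function $P\ge0$, $P\not\equiv0$, supported in $\overline B(0,2)$. Choose $\eta$ such that $f_\eta=\int_I\eta f\,dt$ is nonzero in $H^{-1}(\Omega)$. If $\langle f,\bar v\rangle$ vanished for all admissible $x_0$ and $r$, then the mollifications of $f_\eta$ with kernel $P$ would vanish on compact subsets of $\Omega$ for small $r$. This would give $f_\eta=0$. So $\langle f,\bar v\rangle\ne0$ for some $x_0$ and $r$. It remains to multiply $\eta$ by a small constant of the appropriate sign.
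\end{proof}

For $s\ge1$ and $\rho\ge0$ we define
\begin{gather*}
d_s(x,t)=\dist\big(s^2|x-z(st)|,\mathbb Z\big),\qquad
\phi_s(\rho)=2\,\big|\{\rho_1\mid\rho\le\rho_1\le r,\ \dist(s^2\rho_1,\mathbb Z)>\tfrac14\}\big|,\\
v_s(x,t)=\eta(t)\,\phi_s(|x-z(st)|).
\end{gather*}
The set $\{d_s\le\delta\}$ consists of concentric shells with spacing $s^{-2}$, whose centre oscillates with frequency $s$. The function $v_s$ is a radial staircase moving with them. It is Lipschitz, has compact support in $Q_I$, and satisfies
\begin{equation}\label{vs}
|\nabla v_s|\le2|\eta|\le\kappa,\qquad\nabla v_s=0\ \text{ a.e. on }\{d_s\le\tfrac14\}.
\end{equation}
Since $|\phi_s(\rho)-(r-\rho)_+|\le s^{-2}$, formula \eqref{avg} shows that $v_s\to\bar v$ in distributions as $s\to\infty$. By \eqref{vs}, the convergence is weak in $X$. Lemma~\ref{Lbump} therefore gives
\begin{equation}\label{pos}
\liminf_{s\to\infty}\Big(\langle f,v_s\rangle-\tfrac14\|v_s\|_X^2\Big)>0 .
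\end{equation}
We measure the asymmetry of a function about the moving centre by
\[
\mathcal N_s(u)=\int_I\int_{\mathbb R^N}\big|u(x,t)-u(2z(st)-x,t)\big|\,dx\,dt .
\]
The next lemma is the only place where $N\ge2$ is used.

\begin{lemma}\label{Lshell}
There is a constant $C_0$, depending only on $N$, $\Omega$ and $T$, with the following property. For $s\ge1$ and $0<\delta\le\frac14$, the set $Z=Q_I\cap\{d_s\le\delta\}$ satisfies $|Z|\le C_0\delta$, and
\[
\mathcal N_s(u)\le C_0\Big(\frac1{s^2}\int_{Q_I}|\nabla u|+\frac1\delta\int_Z|\nabla u|\Big)\quad\text{for all }u\in L^2(I;H^1_0(\Omega)).
\]
\end{lemma}

\begin{proof}
Fix $t$ and move the origin to $z(st)$. Put $h=s^{-2}$ and $D=\operatorname{diam}\Omega$, so that $\Omega\subset \overline B(0,D)$. The radii $\rho\le D$ with $\dist(\rho/h,\mathbb Z)\le\delta$ have measure at most $2\delta(D+1)$. This bounds $|Z|$.

By density, it suffices to prove the spatial version of the inequality for $y\in C_c^\infty(\Omega)$. Let
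\[
m(\rho)=\int_{S^{N-1}}|y(\rho e)-y(-\rho e)|\,de,\qquad p(\rho)=\rho^{N-1}\int_{S^{N-1}}|\nabla y(\rho e)|\,de .
\]
The $L^1$ Poincar\'e inequality on the connected manifold $S^{N-1}$ gives $\rho^{N-1}m(\rho)\le C_ND\,p(\rho)$. Integrating along rays, we deduce that for $\rho\le\rho_1$,
\[
\rho^{N-1}m(\rho)\le\rho_1^{N-1}m(\rho_1)+2\int_\rho^{\rho_1}p\le C_ND\,p(\rho_1)+2\int_\rho^{\rho_1}p .
\]
Average over $\rho_1\in(ih,(i+\delta)h)$, integrate over $\rho\in((i-1)h,ih)$ and sum over $i\ge1$. The result is
\[
\int_{\mathbb R^N}|y(x)-y(-x)|\,dx\le\frac{C_ND}\delta\int_{\{d_s(\cdot,t)\le\delta\}}|\nabla y|\,dx+4h\int_\Omega|\nabla y|\,dx .
\]
Integration in $t$ completes the proof.
\end{proof}

Given $M>0$ and $\zeta\in C^1(\overline I)$, let $\mathcal A_s$ be the set of all $u\in L^2(I;H^1_0(\Omega))$ such that
\begin{gather}
\|\nabla u\|_{L^2(Q_I)}\le M,\qquad\mathcal N_s(u)\le Ms^{-2},\label{A1}\\
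\langle f,v_s\rangle-\tfrac14\|v_s\|_X^2\le-\int_{Q_I}u\,\partial_tv_s+\langle f,\zeta u\rangle+\frac12\int_{Q_I}\zeta'u^2 .\label{A2}
\end{gather}

\begin{lemma}\label{Lkey}
No sequence $u_n\in\mathcal A_{s_n}$ with $s_n\to\infty$ converges in $L^2(Q_I)$. Moreover, there is a locally Lipschitz function $\sigma\colon L^2(Q_I)\to[1,\infty)$ such that
\begin{equation}\label{sigma}
\sigma(u)>s\quad\text{whenever $s\ge1$ and $u\in\mathcal A_s$.}
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $u_n\to u$. Then $\mathcal N_{s_n}(u)\le\mathcal N_{s_n}(u_n)+2\|u_n-u\|_{L^1}\to0$. Apply \eqref{avg} to
\[
H(t,\omega)=\|u(\cdot,t)-u(2z(\omega)-\cdot,t)\|_{L^1(\mathbb R^N)} .
\]
It follows that $H(t,\cdot)\equiv0$ for almost every $t$. Thus $u(\cdot,t)$ is symmetric about both $x_0$ and $x_0+re_1$, and so it has period $2re_1$. Being integrable, it vanishes. Hence $u_n\to0$ in $L^2(Q_I)$, and weakly in $L^2(I;H^1_0(\Omega))$ by \eqref{A1}.

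Now $\partial_tv_s=\eta'\phi_s(|x-z(st)|)+o_s$, where
\[
o_s(x,t)=-s\,\eta(t)\,\phi_s'(|x-z(st)|)\;z'(st)\cdot\frac{x-z(st)}{|x-z(st)|}.
\]
The function $o_s$ is odd about $z(st)$, and $|o_s|\le rs\kappa$. Consequently,
\[
\Big|\int_{Q_I}u_n\,\partial_tv_{s_n}\Big|\le2r\|\eta'\|_\infty\|u_n\|_{L^1}+\tfrac12rs_n\kappa\,\mathcal N_{s_n}(u_n)\longrightarrow0 .
\]
The right-hand side of \eqref{A2} therefore tends to $0$. This contradicts \eqref{pos} and proves the first assertion.

Let $F_n$ be the closure of $\bigcup_{s\ge n}\mathcal A_s$ in $L^2(Q_I)$. These sets decrease, and their intersection is empty by the first assertion. Put
\[
\sigma(w)=1+\sum_{n\ge1}\big(1-n\dist(w,F_n)\big)_+,
\]
where $\dist(w,\emptyset)=\infty$. Every $w$ has positive distance from some $F_n$, so only finitely many terms are nonzero near $w$. Hence $\sigma$ is locally Lipschitz. If $u\in\mathcal A_s$, then $\sigma(u)\ge1+\lfloor s\rfloor>s$.
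\end{proof}

From now on, $b\colon[0,\infty)\to[0,1]$ is a smooth function equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.

\begin{proof}[Proof of Theorem~\ref{T2}]
Take $I=(0,T)$, $\kappa=1$ and $\zeta\equiv1$. After replacing $\Phi$ by $\Phi+1_{(0,\infty)}$, we need only estimate the integral in \eqref{small}.

\smallskip
{\bf Step 1.} {\it A path of coefficients.} By the assumption on $\Phi$, for every $n\ge1$ there is $\Lambda_n>0$ with
\[
\delta_n:=\frac{(n+1)^4}{\Lambda_n}\le\frac18,\qquad\delta_n\Phi(\Lambda_n)\le\frac\varepsilon{6C_0}.
\]
Choose $\vartheta\in C_c^\infty((-1,2))$ with $0\le\vartheta\le1$ and $\vartheta=1$ on $[0,1]$. For $s\ge1$ put
\[
a_s=\frac13\sum_{n\ge1}\vartheta(s-n)\,\Lambda_n\,b(d_s/\delta_n).
\]
Each $b(d_s/\delta_n)$ is locally constant near the points where $d_s\in\{0,\frac12\}$, so $a_s$ is smooth. The map $s\mapsto a_s$ is locally Lipschitz into $L^\infty(Q)$.

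At most three indices satisfy $\vartheta(s-n)\ne0$. At a point where $a_s\ne0$, its value is at most the largest $\Lambda_n$ among those of these indices for which $d_s\le2\delta_n$. Lemma~\ref{Lshell} gives
\[
\int_Q\Phi(a_s)\le\sum_{\vartheta(s-n)\ne0}2C_0\delta_n\Phi(\Lambda_n)\le\varepsilon .
\]

\smallskip
{\bf Step 2.} {\it There is $M$, independent of $s$, such that every weak solution $u$ with the fixed coefficient $a_s$ belongs to $\mathcal A_s$.} The test function $v=0$ gives
\[
\|u\|_X\le\|f\|_{X^*},\qquad\int_Qa_s|\nabla u|^\beta\le\|f\|_{X^*}^2 .
\]
Let $n=\lfloor s\rfloor$ and $Z=Q\cap\{d_s\le\delta_n\}$. On $Z$ we have $a_s\ge\Lambda_n/3$. By H\"older's inequality and $\beta\le2$,
\[
\frac1{\delta_n}\int_Z|\nabla u|\le\Big(\frac{|Z|}{\delta_n}\Big)^{1-1/\beta}\Big(\frac{3\|f\|_{X^*}^2}{\delta_n\Lambda_n}\Big)^{1/\beta}\le C_0^{1-1/\beta}\big(3\|f\|_{X^*}^2\big)^{1/\beta}s^{-2}.
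\]
Lemma~\ref{Lshell} now yields \eqref{A1} with a constant $M$ independent of $s$.

Since $a_s$ vanishes outside $\{d_s\le\frac14\}$, \eqref{vs} gives $\int_Qa_s|\nabla v_s|^\beta=0$. The test function $v_s$ therefore gives
\[
-\int_Qu\,\partial_tv_s+\int_Q\nabla u\cdot\nabla(v_s-u)-\langle f,v_s-u\rangle\ge0 .
\]
As $\nabla u\cdot\nabla(v_s-u)\le\frac14|\nabla v_s|^2$, we obtain \eqref{A2}.

\smallskip
{\bf Step 3.} {\it Nonexistence.} Let $\sigma$ be given by Lemma~\ref{Lkey} for this $M$, and set $a[w]=a_{\sigma(w)}$. This map is locally Lipschitz and satisfies \eqref{small}. A weak solution $u$ of Problem~\ref{P} would belong to $\mathcal A_{\sigma(u)}$ by Step~2. Then \eqref{sigma} would give $\sigma(u)>\sigma(u)$.

\smallskip
{\bf Step 4.} {\it Noncompactness.} Let $u_n$ be the solution with the fixed coefficient $a_n$, given by Lemma~\ref{Lfrozen}. By Step~2 and Lemma~\ref{Lkey}, $\{u_n\}$ has no convergent subsequence in $Y$. Choose a subsequence $\{u_{n_i}\}$ with distinct terms, and radii $r_i\to0$ such that the balls in $Y$ with centres $u_{n_i}$ and radii $r_i$ are disjoint. The sum
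\[
\tilde\sigma(w)=1+\sum_i(n_i-1)\big(1-\|w-u_{n_i}\|_Y/r_i\big)_+
\]
is locally finite, and $\tilde\sigma(u_{n_i})=n_i$. Hence every $u_{n_i}$ solves Problem~\ref{P} with $a[w]=a_{\tilde\sigma(w)}$.
\end{proof}

The sequence in Step~4 satisfies \eqref{prod}, so Lemma~\ref{L1D} has no analogue for $N\ge2$. Combining the two theorems, we obtain the exact threshold.

\begin{corollary}\label{C}
Let $N\ge1$, $1\le\beta\le2$, $g=0$, $\mathscr G=\{0\}$ and $f\in X^*\setminus\{0\}$. Let $\Phi\colon[0,\infty)\to[0,\infty)$ be nondecreasing with $\Phi(0)=0$. The following statements are equivalent:
\begin{itemize}
\item[\rm(i)] Problem~\ref{P} is solvable for every continuous $a\colon Y\to L^\infty(Q)$ with nonnegative values and $\sup_{w\in Y}\int_Q\Phi(a[w])<\infty$;
\item[\rm(ii)] $N=1$ or $\liminf_{\lambda\to\infty}\Phi(\lambda)/\lambda>0$.
\end{itemize}
In particular, for $N\ge2$ a uniform bound in $L^q(Q)$, $0<q<\infty$, guarantees solvability exactly when $q\ge1$.
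\end{corollary}

\begin{proof}
If the lower limit is positive, then $\lambda\le C(1+\Phi(\lambda))$ for some $C$, which gives \eqref{L1}. So (ii) implies (i) by Theorem~\ref{T1}. If (ii) fails, then (i) fails by Theorem~\ref{T2}.
\end{proof}

\section{Gradient constraints}\label{S4}

We now replace the bifunction by the constraint $\mathscr M(w)=\{v\in X\mid|\nabla v|\le g[w]\text{ a.e. in }Q\}$, which corresponds formally to $a=+\infty$. No uniform lower bound is imposed on the threshold.
\begin{enumerate}
\item[H($g$):] $g\colon Y\to C(\overline Q)$ is continuous, and $g[w]>0$ on $\overline\Omega\times(0,T]$ for every $w\in Y$.
\end{enumerate}
We use the customary weak formulation, with test functions vanishing at $t=0$, and we admit local solutions. Below, $(\cdot,\cdot)$ is the duality between $H^{-1}(\Omega)$ and $H^1_0(\Omega)$.

\begin{problem}\label{PG}
Given $f\in X^*$ and $\tau\in(0,T]$, find $u\in\mathscr M(u)$, vanishing for $t>\tau$, and $\xi\in\mathscr G(u)$ such that
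\begin{equation}\label{weak}
\int_0^\tau(v'-\Delta u+\xi-f,v-u)\,dt\ge0\quad\text{for all }v\in\mathscr M(u)\cap\mathcal W .
\end{equation}
\end{problem}

\begin{theorem}\label{T3}
{\rm(i)} Let $N=1$ and assume {\rm H($g$)} and {\rm H($\mathscr G$)}. Then Problem~\ref{PG} with $\tau=T$ has a solution for every $f\in X^*$.

{\rm(ii)} Let $N\ge2$ and $\mathscr G=\{0\}$. Suppose that $f\in X^*$ does not vanish identically on any interval $(0,\tau)$, for instance $f\equiv1$. Then there is a map $g$ satisfying {\rm H($g$)} such that $g[w](x,t)\le t$, the function $g[w](\cdot,t)$ depends only on the restriction of $w$ to $\Omega\times(0,t/2)$, and Problem~\ref{PG} has no solution for any $\tau\in(0,T]$.
\end{theorem}

\begin{proof}
Throughout, $\theta\in(0,1)$, and $\chi_m$ is a smooth nondecreasing function of $t$ that vanishes near $0$ and equals $1$ for $t\ge1/m$.

\smallskip
{\bf Step 1.} {\it Proof of} (i). By Theorem~\ref{T1}, Problem~\ref{P} with $\beta=1$ and $a\equiv n$ has a solution $(u_n,\xi_n)$. The constants in \eqref{radii} and \eqref{prod} do not depend on $n$. By Lemma~\ref{L1D}, we may assume that $u_n\to u$ in $Y$, $u_n\wto u$ in $X$ and $\xi_n\wto\xi\in\mathscr G(u)$ in $Y$. Then $g[u_n]\to g[u]$ uniformly. The test function $0$ gives $n\int_Q(|\nabla u_n|-g[u_n])_+\le R^2$, so $u\in\mathscr M(u)$ by weak lower semicontinuity. In particular, $u\in L^\infty(0,T;L^2(\Omega))$.

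Let $v\in\mathscr M(u)\cap\mathcal W$ and $y=\theta\chi_mv$. By H($g$), we have $y\in\mathscr M(u_n)$ for large $n$. Hence $\langle y'-\Delta u_n+\xi_n-f,y-u_n\rangle\ge0$. The upper limit as $n\to\infty$ gives \eqref{weak} for the test function $y$. We let $\theta\to1$ and then $m\to\infty$. The only term to which dominated convergence does not apply is $\int_Q\chi_m'v(\chi_mv-u)$. It is bounded by $C\sup_{t\le1/m}\|v(t)\|_{L^2}$, which tends to $0$. This proves (i).

\smallskip
{\bf Step 2.} {\it The threshold in} (ii). Choose points $t_i>0$ in the support of $t\mapsto f(t)$ with $3t_1<T$ and $t_{i+1}\le t_i/12$. Put $I_i=(t_i/2,2t_i)$. The construction of Section~\ref{S3}, with $I=I_i$ and $\kappa=t_i/2$, provides $\eta_i$, $d^i_s$ and $v^i_s$. Choose $\zeta_i\in C_c^\infty(I_i)$ with $0\le\zeta_i\le1$ and $\zeta_i=1$ near $\supp\eta_i$. Let $\mathcal A^i_s$ and $\sigma_i$ be the sets and the function of Lemma~\ref{Lkey} for $\zeta=\zeta_i$ and
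\[
M=T|Q|^{1/2}+9C_0T|Q| .
\]
Finally, choose $\pi_i\in C_c^\infty((t_i/3,3t_i))$ with $0\le\pi_i\le1$ and $\pi_i=1$ on $I_i$. These functions have disjoint supports. Define
\[
s_i(w)=1+\sigma_{i+1}\big(w|_{Q_{I_{i+1}}}\big),\qquad
g[w](x,t)=t\Big(1-\sum_{i\ge1}\pi_i(t)\big(1-s_i(w)^{-2}\big)\,b\big(8d^i_{s_i(w)}(x,t)\big)\Big).
\]
Then $0<g[w]\le t$ for $t>0$. For $t\ge\epsilon>0$ only finitely many terms are present, while $g[w]\le\epsilon$ for $t\le\epsilon$. This proves H($g$). If $\pi_i(t)\ne0$, then $I_{i+1}\subset(0,t/2)$, so $g$ depends on the past as claimed.

\smallskip
{\bf Step 3.} {\it If $u$ solves Problem~\ref{PG} and $2t_i<\tau$, then $u|_{Q_{I_i}}\in\mathcal A^i_s$ for $s=s_i(u)$.} We omit the index $i$. On $Q_I$ we have $|\nabla u|\le T$, and $|\nabla u|\le Ts^{-2}$ where $d_s\le\frac18$. So \eqref{A1} follows from Lemma~\ref{Lshell} with $\delta=\frac18$.

To prove \eqref{A2}, we localize \eqref{weak} in time. Let $u_\epsilon$ solve $\epsilon u_\epsilon'+u_\epsilon=u$ with $u_\epsilon(0)=0$. Then $u_\epsilon\to u$ in $X$. Since $g[u]$ is uniformly continuous, $|\nabla u_\epsilon|\le g[u]+o(1)$ uniformly on $Q$ as $\epsilon\to0$. For $1/m<\inf I$ put
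\[
\psi=\theta\chi_m(1-\zeta),\qquad y=v_s+\psi u_\epsilon .
\]
The two summands of $y$ have disjoint supports in time. The first belongs to $\mathscr M(u)$ by \eqref{vs}, because $g[u]=t\ge\kappa$ on $Q_I\cap\{d_s>\frac14\}$. The second belongs to $\mathscr M(u)$ for small $\epsilon$, because $\theta<1$ and $g[u]$ is bounded away from zero for $t\in\supp\psi$. Thus $y$ is admissible in \eqref{weak}.

From $u=u_\epsilon+\epsilon u_\epsilon'$ we get
\[
\psi\,(u_\epsilon',\psi u_\epsilon-u)\le\tfrac12\psi(\psi-1)\frac d{dt}\|u_\epsilon\|^2_{L^2}.
\]
We integrate by parts on $(0,\tau)$. The boundary term at $\tau$ is nonpositive, and so
\begin{align*}
\limsup_{\epsilon\to0}\int_0^\tau\big((\psi u_\epsilon)',\psi u_\epsilon-u\big)\,dt
&\le\int_0^\tau\psi'\Big((\psi-1)-\frac{2\psi-1}2\Big)\|u\|_{L^2}^2\,dt\\
&=-\frac12\int_0^\tau\psi'\|u\|^2_{L^2}\,dt\le\frac\theta2\int_{Q_I}\zeta'u^2 .
\end{align*}
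The last inequality uses $\psi'=\theta\chi_m'-\theta\zeta'$ and $\chi_m'\ge0$. Next, $\nabla u\cdot\nabla(v_s+\psi u-u)\le\frac14|\nabla v_s|^2$, since $\psi\le1$ and $\psi=0$ on $\supp\eta$. Letting $\epsilon\to0$ in \eqref{weak}, we arrive at
\[
0\le-\int_{Q_I}u\,\partial_tv_s+\frac\theta2\int_{Q_I}\zeta'u^2+\frac14\|v_s\|_X^2-\langle f,v_s\rangle+\langle f,(1-\psi)u\rangle .
\]
As $\theta\to1$ and $m\to\infty$, we have $(1-\psi)u\to\zeta u$ in $X$. This gives \eqref{A2}.

\smallskip
{\bf Step 4.} {\it Conclusion of} (ii). Suppose that $u$ is a solution for some $\tau$. By Step~3 and \eqref{sigma},
\[
s_{i-1}(u)=1+\sigma_i\big(u|_{Q_{I_i}}\big)>1+s_i(u)\quad\text{for all large }i .
\]
Hence $s_i(u)\to-\infty$, which contradicts $s_i(u)\ge2$.
\end{proof}

\section{Conclusions}\label{S5}

For the scalar heat operator and bifunctions $\int_Qa[w]|\nabla v|^\beta$ with $1\le\beta\le2$ and $a\colon L^2(Q)\to L^\infty(Q)$ continuous and nonnegative, the boundedness hypothesis \eqref{ZRhyp} can be dropped in dimension one. In higher dimensions it can be weakened to an $L^1$ bound on the coefficient, and to no weaker integral bound. Likewise, a gradient threshold satisfying H($g$) needs no uniform lower bound in dimension one, while in higher dimensions local existence can fail without such a bound. Our counterexamples use nonlocal dependence on the state, and the one in Theorem~\ref{T2} is not causal. We make no claim about local coefficients $a(x,t,u(x,t))$ or about systems.

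\end{document}
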